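\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathsf G}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Critical potentials with heavy tails and singular profiles]{Scaling limits for critical 1d random Schr\"odinger operators with heavy tails and singular profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
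Let $H_n$ be the operator
$$(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+v_{\ell,n}\psi_\ell,\qquad \psi_0=\psi_{n+1}=0,$$
with independent $v_{\ell,n}$. Its critical bulk limits are known for power-law profiles and bounded third moments, and they are driven by Brownian motion. We assume instead that $\sum_\ell\EE\min(v_{\ell,n}^2,1)$ is locally bounded away from a closed null set $K\subset[0,1]$, at which it diverges, together with local smallness, centering and tightness conditions. After passing to a subsequence and changing time if necessary, we prove the following. At nonresonant energies the transfer matrices converge, away from $K$, to an SDE driven by L\'evy noise. Eigenvalues and eigenvectors have a joint limit: at each nonresonant energy, up to a boundary phase, if $K=\emptyset$, and in measure in the energy otherwise. The points of $K$ split this limit into independent pieces. The empirical measure of all eigenvector shapes converges in law to an explicit limit, which is deterministic if the noise has no jumps. Finally, take symmetric potentials of tail index $\alpha<2$, an integrable power-law profile, and an energy $2\cos k$ with $k/\pi$ irrational. Then the stationary limit process has two points in an interval of length $\varepsilon$ with probability $\varepsilon^{2+\alpha+o(1)}$.
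\end{abstract}

\maketitle

\section{Introduction}

The crossover between extended and localized states in one dimension is visible in the operator
\begin{equation}
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+v_\ell\psi_\ell,\qquad 1\le\ell\le n,\quad \psi_0=\psi_{n+1}=0,
\end{equation}
when the independent real variables $v_\ell=v_{\ell,n}$ make the localization length comparable to $n$. For $E\in(-2,2)$ put
$$\rho=(1-E^2/4)^{-1/2},\qquad z=E/2+i/\rho,$$
and consider the spectrum of $\rho n(H_n-E)$.

Let $\omega_\ell$ have mean $0$, variance $1$ and bounded third moments. Kritchevski, Valk\'o and Vir\'ag \cite{KVV} found the limit $\mathrm{Sch}_\tau$ for the \textbf{vanishing model} $v_\ell=\sigma\omega_\ell/\sqrt n$, and the limit $\mathrm{Sine}_\beta$ for the \textbf{decaying model} $v_\ell=\sigma\omega_\ell/\sqrt\ell$. Rifkind and Vir\'ag \cite{RV} determined the shape of a typical eigenvector of the vanishing model, and Nakano \cite{Na} did so for a continuum decaying model. Han \cite{Han} obtained the limits of the transfer matrices, the eigenvalues and the shape for the \textbf{mixed model} $v_\ell=\sigma\omega_\ell n^{-\eta}(n+1-\ell)^{\eta-1/2}$, $0<\eta\le\frac12$. Operators realizing Brownian limits of this kind were constructed by Valk\'o and Vir\'ag \cite{VV} and by Dumaz and Labb\'e \cite{DL1,DL2}. Localization for heavy-tailed potentials of fixed strength is studied in \cite{CMS}.

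For the three models above the limiting noise is Brownian, and the disorder diverges at most at one end of the interval. We remove both restrictions. Put
$$\chi(x)=\max(-1,\min(x,1)),\qquad a_\ell=\EE\chi(v_\ell),\qquad d_\ell=\EE\chi(v_\ell)^2 .$$
A \emph{block} is an interval $B$ of sites, and its \emph{disorder} is $D(B)=\sum_{\ell\in B}d_\ell$. Place the site $\ell$ at time $t_\ell=\ell/n$, and write $I^{(n)}=\{1\le\ell\le n:t_\ell\in I\}$.

\begin{definition}
The potential is \emph{critical} if there is a closed null set $K\subset[0,1]$, with complement $\Omega=[0,1]\setminus K$, such that:
\begin{itemize}
\item[(C1)] $D(I^{(n)})$ is bounded for each compact $I\subset\Omega$, and tends to infinity for each neighbourhood $I$ of a point of $K$.
\item[(C2)] If $B_n$ are blocks of bounded disorder that meet $I^{(n)}$ for a fixed compact $I\subset\Omega$ and all large $n$, then $\max_{B_n}d_\ell\to0$, $\sum_{B_n}|a_\ell|$ is bounded, and $\max_{B_n}|v_\ell|$ is tight.
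\end{itemize}
\end{definition}

No moment is assumed, and the laws at neighbouring sites need not be related. A finite amount of disorder may even sit on $o(n)$ sites. To resolve this we allow other \emph{clocks} $0=t_0<\dots<t_n=1$, with mesh tending to $0$, such that $\#[0,t]^{(n)}/n\to\tau(t)$ for a continuous $\tau$. The set $K$ must then be null for $d\tau$. We identify $([0,1],d\tau)$ with $([0,1],dx)$ through $x=\tau(t)$. The \emph{standard clock} $t_\ell=\ell/n$ has $\tau(t)=t$. Our last condition names the limit.
\begin{itemize}
\item[(C3)] For each compact interval $I\subset\Omega$, the measures
$$\sum_{I^{(n)}}\delta_{t_\ell}(dt)\,\chi(x)^2\,\PP(v_\ell\in dx),\qquad \sum_{I^{(n)}}a_\ell\delta_{t_\ell},\qquad \sum_{I^{(n)}}|a_\ell|\delta_{t_\ell}$$
converge weakly to limits that charge no single time. The first two limits are denoted by $\mathfrak m$ and $\mathfrak a$.
\end{itemize}

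\begin{proposition}\label{clock}
For a critical potential, every subsequence has a further subsequence along which {\rm(C1)--(C3)} hold in some clock.
\end{proposition}

So (C3) costs no generality when one looks for subsequential limits.

\begin{example}\label{ex}
Let $0<\alpha\le2$. If $\alpha=2$, let the $\omega_\ell$ be independent with mean $0$, variance $1$ and uniformly integrable squares. If $\alpha<2$, let them be i.i.d.\ and symmetric with $\PP(|\omega_\ell|>x)\sim x^{-\alpha}$. For $\sigma>0$ and $\eta\le1/\alpha$ set
\begin{equation}\label{power}
v_\ell=\frac{\sigma\omega_\ell}{n^\eta(n+1-\ell)^{1/\alpha-\eta}} .
\end{equation}
Then (C1)--(C3) hold in the standard clock, with $\mathfrak a=0$ and
$$\mathfrak m=\sigma^\alpha(1-t)^{\alpha\eta-1}dt\otimes\mathfrak m_\alpha,\qquad \mathfrak m_2=\delta_0,\quad \mathfrak m_\alpha=\tfrac\alpha2\chi(x)^2|x|^{-1-\alpha}dx\ \ (\alpha<2).$$
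Here $K=\emptyset$ if $\eta>0$, and $K=\{1\}$ if $\eta\le0$. Every $E\in(-2,2)$ is nonresonant in the sense of \eqref{NR} below.
\end{example}

\subsection{Scaling limits of transfer matrices}

Let $\Sigma=\mathfrak m(\cdot\times\{0\})$ and $\nu=\chi(x)^{-2}1_{x\ne0}\,\mathfrak m$. Let $\Gamma_E$ be the closed subgroup of the unit circle $\T$ generated by $z^2$. Take the following independent objects:
\begin{itemize}
\item a Poisson process $\Pi=\{(s_j,x_j)\}$ of intensity $\nu$, with i.i.d.\ marks $u_j$ uniform on $\Gamma_E$;
\item a real white noise $\mathcal B$ with variance measure $\Sigma$;
\item a white noise $\mathcal W$ with $\EE|\mathcal W(I)|^2=\Sigma(I)$, which is real if $E=0$, and complex and rotation invariant otherwise.
\end{itemize}
Define processes $L,V$ by their increments over compact intervals $I\subset\Omega$:
\begin{align*}
L(I)&=\mathfrak a(I)+\mathcal B(I)+\lim_{\delta\downarrow0}\Big(\sum_{s_j\in I,\,|x_j|>\delta}x_j-\int_{I\times\{|x|>\delta\}}\chi\,d\nu\Big),\\
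V(I)&=\mathcal W(I)+\lim_{\delta\downarrow0}\sum_{s_j\in I,\,|x_j|>\delta}x_ju_j .
\end{align*}
Call $E$ \emph{nonresonant} if
\begin{equation}\label{NR}
\sum_{I^{(n)}}z^{2m\ell}\,\EE[\chi(v_\ell)^2f(v_\ell)]\to0,\qquad \sum_{I^{(n)}}z^{2m\ell}a_\ell\to0
\end{equation}
for all such $I$, all $f\in C_b(\R)$, and all $m\in\mathbb Z$ with $z^{2m}\ne1$.

Following \cite{KVV,Han}, put $\epsilon_\ell=\lambda/(\rho n)-v_\ell$ and
$$T(x)=\begin{pmatrix}x&-1\\1&0\end{pmatrix},\qquad Z^{-1}=\begin{pmatrix}1&-z\\1&-\bar z\end{pmatrix},$$
$$Q^\lambda_\ell=T(E)^{-\ell}\,T(E+\epsilon_\ell)\cdots T(E+\epsilon_1).$$
For $t\in[s,s']\subset\Omega$ let $X_n^\lambda(t)=Z^{-1}Q^\lambda_{\ell(t)}(Q^\lambda_{\ell(s)})^{-1}Z$, where $\ell(t)=\#[0,t]^{(n)}$.

\begin{theorem}\label{transfer}
Assume {\rm(C1)--(C3)}, let $E$ be nonresonant, and let $[s,s']\subset\Omega$. Then $X_n^\lambda$ converges in law to the solution of
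\begin{equation}\label{SDE}
dX^\lambda=\frac i2\left[\begin{pmatrix}\lambda&0\\0&-\lambda\end{pmatrix}d\tau-\rho\begin{pmatrix}dL&-dV\\ d\bar V&-dL\end{pmatrix}\right]X^\lambda(t-),\quad X^\lambda(s)=\Id .
\end{equation}
The convergence holds in the Skorokhod space of paths on $[s,s']$ whose values are entire functions of $\lambda$, with the locally uniform topology. Moreover, every subsequence has a further subsequence along which almost every $E$ is nonresonant.
\end{theorem}

For \eqref{power} with $\alpha=2$ and $\eta>0$ this gives \cite[Theorem 1.1]{Han}, now uniformly on all of $[0,1]$ and without third moments. Without jumps, the law of $V$ is the same at all $E\neq0$. With jumps, it depends on the group $\Gamma_E$, which is finite whenever $\arg z\in\pi\mathbb Q$. Anomalies at these energies were found for the Lloyd model by Titov and Schomerus \cite{TS}.

\subsection{The point process limit}

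Let $\mathcal M$ be the space of probability measures on $[0,1]$ with the weak topology. For an eigenvalue $\mu$ of $H_n$ with unit eigenvector $\psi^\mu$, put $\pi^\mu=n|\psi^\mu_{\lceil nx\rceil}|^2dx$. We study
$$\mathcal P_{n,E}=\{(\rho n(\mu-E),\pi^\mu):\mu\in\operatorname{spec}H_n\}$$
in the vague topology on $\R\times\mathcal M$.

For real $\lambda$ the matrices $X^\lambda$ preserve the vectors $(q,\bar q)^T$. They thus act on $q\in\C\cong\R^2$, with determinant one, according to
\begin{equation}\label{qSDE}
dq=\tfrac i2\big(\lambda q\,d\tau-\rho\,q(t-)\,dL+\rho\,\bar q(t-)\,dV\big).
\end{equation}
Write $q^2=e^{r+i\theta}$ and call $\theta=\theta(q)$ the \emph{phase} of $q$. If $K=\emptyset$, let $q^\lambda(0)=1$ and
$$\mathcal P_E^\phi=\Big\{\Big(\lambda,\frac{|q^\lambda|^2d\tau}{\int|q^\lambda|^2d\tau}\Big):\ \theta^\lambda(1)\in\phi+2\pi\mathbb Z\Big\}.$$

Now let $K\ne\emptyset$ and $\Gamma_E=\T$. Call a compact interval in a component $J$ of $\Omega$ \emph{admissible} if it contains $J\cap\{0,1\}$. On $J$ we take two solutions $g,h$ of \eqref{qSDE} with $\lambda=0$ and the following property. For every admissible $I=[s,s']$, the phases of $g(s)$ and $h(s')$ are independent of each other and of $(L,V|_I)$. They are uniform, except that $\theta(g(0))=0$ if $0\in J$, and $\theta(h(1))=\phi$ if $1\in J$. Different components are taken independent. With $\langle f,f'\rangle=\Re(\bar ff')$ and $[f,f']=\Im(\bar ff')$, define an operator on the real Hilbert space $L^2(d\tau;\C)$ by
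\begin{equation}\label{G}
\G f(t)=\frac1{2[g,h]}\Big(h(t)\int_{J\cap[0,t]}\langle g,f\rangle\,d\tau+g(t)\int_{J\cap[t,1]}\langle h,f\rangle\,d\tau\Big),\quad t\in J .
\end{equation}
We show in Proposition \ref{limitop} that $g,h$ exist and that $\G$ is Hilbert--Schmidt with simple nonzero eigenvalues. We also show that the law of
$$\mathcal P_E=\{(\lambda,|f|^2d\tau):f=\lambda\G f,\ \|f\|=1\}$$
does not depend on $\phi$. By construction, $\mathcal P_E$ is a union of independent processes, one for each component of $\Omega$.

\begin{theorem}\label{process}
Assume {\rm(C1)--(C3)}.
\begin{enumerate}
\item If $K=\emptyset$ and $E$ is nonresonant, then $\mathcal P_{n,E}\Rightarrow\mathcal P_E^\phi$ along any subsequence on which $z^{2n+2}\to e^{i\phi}$.
\item If $K\ne\emptyset$, then $\mathcal P_{n,E}\Rightarrow\mathcal P_E$ in measure in $E$. That is, every subsequence has a further subsequence along which this convergence holds for almost every $E\in(-2,2)$.
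\end{enumerate}
\end{theorem}

For instance, with finite-variance $\omega_\ell$ as in Example \ref{ex}, the potential $\omega_\ell(1+|\ell-n/2|)^{-1/2}$ splits the local spectrum into two independent halves. The set $K$ may also be a Cantor set. Part (2) makes no claim at a prescribed energy, so it does not replace the fixed-energy theorem of \cite{KVV} for the decaying model.

\subsection{Shape of eigenfunctions}

Let $\mathcal Z$ be a real white noise with variance measure $\Sigma$, and let $u_j'$ be i.i.d.\ uniform on $\T$, all independent of each other and of $L$. For $s,t$ in one component of $\Omega$, let $I=(s\wedge t,s\vee t]$ and
\begin{equation}\label{xi}
\xi(s,t)=\frac\rho{\sqrt2}\mathcal Z(I)+\frac{\rho^2}4\Sigma(I)+\lim_{\delta\downarrow0}\sum_{s_j\in I,\,|x_j|>\delta}\log\Big|1-\frac{i\rho x_j}2(1-u_j')\Big|^2 .
\end{equation}
For $s$ in the component $J$ put
$$S_{E,s}(dt)=\frac{1_J(t)\,e^{-\xi(s,t)}\,d\tau(t)}{\int_Je^{-\xi(s,t')}\,d\tau(t')} .$$

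\begin{theorem}\label{shape}
Assume {\rm(C1)--(C3)}. Let $E$ have the arcsine density $\rho/2\pi$ and let $U$ have law $d\tau$, independently of each other and of the noise. Then, as random probability measures on $\R\times\mathcal M$,
$$\mathcal Q_n:=\frac1n\sum_\mu\delta_{(\mu,\pi^\mu)}\ \Rightarrow\ \mathcal Q:=\PP\big((E,S_{E,U})\in\cdot\mid\Pi\big).$$
If $\nu=0$, then $\mathcal Q$ is deterministic and the convergence holds in probability. If $\nu\ne0$ and the clock is standard, then $\mathcal Q$ is not deterministic.
\end{theorem}

Taking expectations gives the limit law of one uniformly chosen pair $(\mu,\pi^\mu)$. For \eqref{power} with $\alpha=2$ and $\eta>0$ this is the shape theorem of \cite{RV} and \cite[Theorem 1.5]{Han}. Even in that case Theorem \ref{shape} says more: the shape law is already exhibited by the eigenvectors of a single typical $H_n$. For $\alpha<2$ this self-averaging fails, because all eigenvectors see the same large impurities.

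\subsection{Properties of the point process}

In the Brownian case with $K=\emptyset$, small gaps are rarer than any power of their length; see \cite{KVV} and \cite[Proposition 1.9]{Han} for the vanishing and mixed models. Heavy tails produce a power law.

\begin{proposition}[Eigenvalue repulsion]\label{repulsion}
Consider \eqref{power} with $\alpha<2$ and $0<\eta\le1/\alpha$, and let $\Gamma_E=\T$. Let $\phi$ be uniform and independent of the noise, and let $N_\varepsilon$ count the eigenvalues of $\mathcal P_E^\phi$ in $[0,\varepsilon]$. For each $\beta\in(0,\alpha)$ there are $c,C>0$ such that, for small $\varepsilon$,
$$c\,\varepsilon^{2+\alpha}\le\PP(N_\varepsilon\ge2)\le C\varepsilon^{2+\beta}.$$
\end{proposition}

For small gaps, the tail index thus plays the part of the Dyson index.

\subsection{Plan of the paper}

Section \ref{s2} proves Theorem \ref{transfer} and Proposition \ref{clock}. Section \ref{s3} constructs the limiting operator, and Sections \ref{s4}, \ref{s5} and \ref{s6} prove Theorem \ref{process}, Theorem \ref{shape} and Proposition \ref{repulsion}.

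Several tools are borrowed. The coordinates come from \cite{KVV}. Rotation invariance is used as in Killip and Stoiciu \cite{KS}. The reduction to $\lambda=0$ and the use of Hilbert--Schmidt resolvents follow \cite{VV,VV2,DL1}. The computation of the intensity by an area formula and a change of measure, and its averaging over $E$, are due to \cite{RV}; see also \cite{Du}.

The moment bounds on transfer matrices used in \cite{KVV,RV,Han} fail in our setting. We replace them by a deterministic resolvent estimate averaged over the energy, and by Lemma \ref{barrier}, which shows that a block of large disorder acts as a wall with a uniform reflection phase.

\section{Transfer matrices evolution}\label{s2}

Let $\psi_{\ell+1}=(E+\epsilon_\ell)\psi_\ell-\psi_{\ell-1}$, and put
$$q_\ell=z^\ell(\psi_{\ell+1}-z\psi_\ell),\qquad \tilde q_\ell=\bar z^\ell(\psi_{\ell+1}-\bar z\psi_\ell).$$
Then $\psi_\ell=\frac{i\rho}2(\bar z^\ell q_j-z^\ell\tilde q_j)$ for $j\in\{\ell-1,\ell\}$, and
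\begin{equation}\label{rec}
\binom{q_\ell}{\tilde q_\ell}=\Big(\Id+\frac{i\rho\epsilon_\ell}2O_\ell\Big)\binom{q_{\ell-1}}{\tilde q_{\ell-1}},\qquad O_\ell=\begin{pmatrix}1&-z^{2\ell}\\ \bar z^{2\ell}&-1\end{pmatrix},\quad O_\ell^2=0 .
\end{equation}
The matrix $X_n^\lambda(t)$ is the ordered product of these factors over $s<t_\ell\le t$. For real $\psi$ we have $\tilde q=\bar q$ and
\begin{equation}\label{psi}
\psi_\ell=-\rho\Im(\bar z^\ell q_\ell).
\end{equation}
The Dirichlet conditions say that $e^{i\theta(q_0)}=1$ and $e^{i\theta(q_n)}=z^{2n+2}$.

Theorem \ref{shape} requires several energies at once. Call $\mathbf E=(E_1,\dots,E_p)$ \emph{generic} if, for each $m\in\mathbb Z^p\setminus\{0\}$, the number $\mathbf z^{2m}=\prod_j z_j^{2m_j}$ differs from $1$ and \eqref{NR} holds with $\mathbf z^{2m}$ in place of $z^{2m}$.

\begin{lemma}\label{generic}
Every subsequence has a further subsequence along which, for all $p$, almost every $\mathbf E$ is generic.
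\end{lemma}

\begin{proof}
Let the $\arg z_j$ be independent and uniform on $(0,\pi)$. Then $\mathbf z^{2m}$ is uniform on $\T$. By Parseval's identity, each sum in \eqref{NR} has mean square at most $C\sum_{I^{(n)}}(d_\ell+|a_\ell|)^2$. This tends to $0$ by (C1), (C2) and $|a_\ell|\le\sqrt{d_\ell}$. By (C3) it suffices to check countably many $I$ and $f$, so a diagonal argument applies.
\end{proof}

\begin{lemma}\label{noise}
Let $\mathbf E$ be generic, or let it be a single nonresonant energy. Then
$$\sum_{s<t_\ell\le t}v_\ell\,(1,z_1^{2\ell},\dots,z_p^{2\ell})\ \Rightarrow\ (L,V_1,\dots,V_p)((s,t])$$
in the Skorokhod topology on $[s,s']$. Here $V_1,\dots,V_p$ are copies of $V$ that are conditionally independent given $L$.
\end{lemma}

\begin{proof}
Let $du$ be Haar measure on $\T^p$ in the first case and on $\Gamma_E$ in the second. For an interval $I\subset[s,s']$, testing against characters and using \eqref{NR} gives the weak convergence
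$$\sum_{I^{(n)}}\chi(x)^2\PP(v_\ell\in dx)\otimes\delta_{(z_1^{2\ell},\dots,z_p^{2\ell})}\ \to\ \mathfrak m(I\times dx)\otimes du .$$
Set $F(x,y)=(e^{ixy}-1-iy\chi(x))/\chi(x)^2$ and $F(0,y)=-y^2/2$. For bounded $y$ this function is bounded and continuous, and
$$\EE e^{iyv_\ell}-1=iya_\ell+\EE[\chi(v_\ell)^2F(v_\ell,y)]=O(|a_\ell|+d_\ell).$$
Let $\zeta$ be a real linear functional on $\R\times\C^p$. Since $\sum(|a_\ell|+d_\ell)^2\to0$, the characteristic function at $\zeta$ of the increment over $I$ tends to
$$\exp\Big(i\zeta(1,0)\,\mathfrak a(I)+\iint F(x,\zeta(1,u))\,\mathfrak m(I\times dx)\,du\Big).$$
As $\int u\,du=0$, this is the L\'evy--Khintchine formula for $(L,V_1,\dots,V_p)(I)$. Increments are independent, so the finite-dimensional distributions converge.

For tightness write
\begin{equation}\label{dec}
v_\ell=(\chi(v_\ell)-a_\ell)+a_\ell+(v_\ell-\chi(v_\ell)).
\end{equation}
The first term is centered with variance at most $d_\ell$. The last is nonzero with probability at most $d_\ell$. By (C3), $\sum(d_\ell+|a_\ell|)$ over short time intervals is uniformly small for large $n$. Kolmogorov's inequality then verifies Aldous's criterion.
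\end{proof}

We use the following case of the stability theorem for SDEs (\cite[Theorem 5.4]{KP}, \cite[Theorem IX.6.9]{JS}). Let matrix-valued semimartingales $\mathcal N_n$ converge in law to $\mathcal N$ in the Skorokhod topology. Suppose that they are sums of martingales bounded in $L^2$ and adapted processes with tight total variations. Then the solutions of $dX=d\mathcal N_n\,X(t-)$ started from $\Id$ converge, jointly with $\mathcal N_n$, to the solution driven by $\mathcal N$.

\begin{proof}[Proof of Theorem \ref{transfer}]
By (C2), the decomposition \eqref{dec} has the required form. So Lemma \ref{noise} gives $X_n^0\Rightarrow X^0$. Choose a coupling in which this convergence is almost sure. In the variable $x=\tau(t)$, the step functions $X_n^0(t_{\lceil nx\rceil})$ then converge boundedly and almost everywhere to $X^0$. So do their inverses, since the determinants equal one.

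Because $O_\ell^2=0$, the matrices $Y_\ell^\lambda=X_n^0(t_\ell)^{-1}X_n^\lambda(t_\ell)$ satisfy
$$Y^\lambda_\ell-Y^\lambda_{\ell-1}=\frac{i\lambda}{2n}\,X_n^0(t_\ell)^{-1}O_\ell\,X_n^0(t_\ell)\,Y^\lambda_{\ell-1}.$$
They are therefore bounded and Lipschitz in $\ell/n$, uniformly in $n$ and locally uniformly in $\lambda\in\C$. By the theorems of Arzel\`a--Ascoli and Montel they form a precompact family. Since $z^2\ne1$, the functions $z^{2\lceil nx\rceil}$ tend weakly to $0$. Hence every limit point solves
\begin{equation}\label{ODE}
dY^\lambda=\frac{i\lambda}2(X^0)^{-1}\begin{pmatrix}1&0\\0&-1\end{pmatrix}X^0\,Y^\lambda\,d\tau,\qquad Y^\lambda(s)=\Id .
\end{equation}
This equation has a unique solution, which is adapted, continuous and of finite variation. By the product rule, $X^0Y^\lambda$ solves \eqref{SDE}. The last assertion of the theorem follows from Lemma \ref{generic}.
\end{proof}

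The same proof gives joint convergence at the energies of a generic $\mathbf E$, the $j$th limit being driven by $(L,V_j)$.

\begin{proof}[Proof of Proposition \ref{clock}]
Let $F_k=\{x\in[0,1]:\operatorname{dist}(x,K)\ge1/k\}$. The numbers $A_k=1+\sup_n\sum_{\ell/n\in F_k}(d_\ell+|a_\ell|)$ are finite. Take $t_\ell-t_{\ell-1}$ proportional to the weight
$$\frac1n+(d_\ell+|a_\ell|)\sum_{k\ge1}2^{-k}A_k^{-1}1\{\ell/n\in F_k\}.$$
The total weight lies in $[1,2]$, and the largest weight tends to $0$ by (C2). The maps $t_\ell\mapsto\ell/n$ are $2$-Lipschitz, so along a subsequence they converge uniformly to some $\tau$.

The sites within distance less than $1/k$ of a given $x\in K$ have total weight at most $2/k+1/n+2^{-k}$. Thus $\tau^{-1}(x)$ is a single point. It follows that (C1) and (C2) hold in the new clock with the $d\tau$-null set $\tau^{-1}(K)$. On a compact subset of its complement we have $d_\ell+|a_\ell|\le C(t_\ell-t_{\ell-1})$. Together with (C2), this shows that the measures in (C3) are bounded and tight, and that their limit points charge no single time. A diagonal argument finishes the proof.
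\end{proof}

\begin{proof}[Verification of Example \ref{ex}]
As $c\downarrow0$, uniformly in $\ell$,
$$\EE\chi(c\omega_\ell)=o(c^\alpha),\qquad \EE(\chi^2f)(c\omega_\ell)=c^\alpha\Big(\int f\,d\mathfrak m_\alpha+o(1)\Big),\quad f\in C_b(\R).$$
For $\alpha=2$ this follows from uniform integrability. For $\alpha<2$ it follows from symmetry, the tail assumption, and $\EE[(c\omega_\ell)^2;|c\omega_\ell|\le\delta]\le Cc^\alpha\delta^{2-\alpha}$.

Write \eqref{power} as $v_\ell=c_\ell\omega_\ell$. On compact subsets of $\Omega$ we have $\max c_\ell\to0$ and $\sum c_\ell^\alpha\delta_{\ell/n}\to\sigma^\alpha(1-t)^{\alpha\eta-1}dt$. If $\eta\le0$, this density is not integrable at $1$, so the blocks in (C2) eventually stay in a compact subset of $[0,1)$. This gives (C1)--(C3). Since $c_\ell$ is monotone, Abel summation gives $\sum z^{2m\ell}c_\ell^\alpha=O(\max c_\ell^\alpha)$, and \eqref{NR} follows.
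\end{proof}

\section{Pr\"ufer coordinates and the limiting operator}\label{s3}

Let $f$ and $q$ solve \eqref{qSDE} with real parameters $\lambda'$ and $\lambda$. Since $X^0$ preserves $[\cdot,\cdot]$, equation \eqref{ODE} gives the pathwise identity
\begin{equation}\label{Wr}
d[f,q]=\tfrac12(\lambda-\lambda')\langle f,q\rangle\,d\tau .
\end{equation}
If $q^\lambda(s)$ does not depend on $\lambda$, letting $\lambda'\to\lambda$ yields
\begin{equation}\label{der}
\partial_\lambda\theta^\lambda(s')=\int_s^{s'}e^{r^\lambda(t)-r^\lambda(s')}d\tau(t).
\end{equation}

In the rest of this section $\Gamma_E=\T$. If $\gamma_1,\dots,\gamma_p$ are predictable processes with values in $\T$, then
\begin{equation}\label{iso}
\Big(L,\int\gamma_1\,dV_1,\dots,\int\gamma_p\,dV_p\Big)\overset d=(L,V_1,\dots,V_p).
\end{equation}
Indeed, by rotation invariance both sides have the same deterministic semimartingale characteristics, and these determine the law \cite[Theorem II.4.15]{JS}.

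\begin{lemma}\label{radial}
Let $q$ solve \eqref{qSDE} on $[s,s']$, with $\lambda\in\R$ and deterministic $q(s)\ne0$.
\begin{enumerate}
\item $(L,r(\cdot)-r(s))$ has the law of $(L,\xi(s,\cdot))$.
\item Conditionally on $L$, weighting the law of $\xi(s,\cdot)$ by $e^{-\xi(s,s')}$ gives the law of $-\xi(s,\cdot)$. In particular $\EE[e^{-\xi(s,s')}\mid L]=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde V=\int e^{-i\theta(t-)}dV$ and $N=-\frac{i\rho}2(L-\tilde V)$, started at time $s$. Then $dq=q(t-)(\frac{i\lambda}2d\tau+dN)$. The Dol\'eans formula gives
\begin{equation}\label{Dol}
\frac{q(t)}{q(s)}=\exp\Big(\frac{i\lambda}2(\tau(t)-\tau(s))+N(t)+\frac{\rho^2}8\Sigma((s,t])\Big)\prod_{(s,t]}(1+\Delta N)e^{-\Delta N}.
\end{equation}
By \eqref{iso}, $(L,\tilde V)\overset d=(L,V)$. Taking $2\log|\cdot|$ in \eqref{Dol} gives \eqref{xi}, including the convergence of its sum. This proves (1).

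Let $Y$ be the transfer matrix across a subinterval. By (1), given $L$, the increment of $\xi$ over it has the law of $\log|Ye|^2$, where $e$ is an independent uniform unit vector. The circle map $e\mapsto Ye/|Ye|$ has derivative $|Ye|^{-2}$, and $Y^{-1}$ has the same singular values as $Y$. Hence, for $F\ge0$,
$$\int F(\log|Ye|^2)\,|Ye|^{-2}de=\int F(-\log|Ye|^2)\,de .$$
Given $L$, the increments of $\xi$ are independent, so (2) follows.
\end{proof}

For $I=[s,s']\subset\Omega$ and two boundary phases, let $\mathcal P_I$ consist of the pairs $(\lambda,|q|^2d\tau)$, where $q$ is a solution on $I$ with these phases at $s,s'$ and $\int_I|q|^2d\tau=1$. Let $S^I_{E,t}$ be the normalized restriction of $S_{E,t}$ to $I$. Note that $S_{E,t}$ is well defined for $d\tau$-almost every $t$, by Lemma \ref{radial}(2).

\begin{lemma}\label{intensity}
Suppose that the two phases are independent of each other and of $(L,V|_I)$, and that at least one is uniform. Then for $F\ge0$,
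$$\EE\Big[\sum_{\mathcal P_I}F\ \Big|\ L\Big]=\frac1{2\pi}\int_\R d\lambda\int_Id\tau(t)\ \EE[F(\lambda,S^I_{E,t})\mid L].$$
\end{lemma}

\begin{proof}
If $q$ solves \eqref{qSDE}, then $e^{ic/2}q$ solves it with noise $e^{ic}V$. Applying this with an independent uniform $c$, we may assume that both phases are uniform. Let $q^\lambda$ start with the left phase, and let $\pi^\lambda$ be its normalized measure. Averaging over the right phase and using \eqref{der}, we find that the left side equals
$$\frac1{2\pi}\int d\lambda\int_Id\tau(t)\ \EE\big[F(\lambda,\pi^\lambda)\,e^{r^\lambda(t)-r^\lambda(s')}\mid L\big].$$
By Lemma \ref{radial}, the weight reverses the sign of the increments of $r^\lambda$ after $t$ and does not affect those before $t$. Under the weighted law, $r^\lambda(\cdot)-r^\lambda(t)$ is thus distributed as $-\xi(t,\cdot)$.
\end{proof}

When $K\ne\emptyset$, fix sets $C_k\uparrow\Omega$, each a finite union of admissible intervals in distinct components. We write $\G_C=1_C\G1_C$.

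\begin{proposition}\label{limitop}
Let $K\ne\emptyset$. The solutions $g,h$ exist, and they determine the law of $(L,\G)$. Almost surely $\G$ is self-adjoint and Hilbert--Schmidt, with simple nonzero eigenvalues. The law of $(L,\G)$ is continuous in $\phi$, and that of $(L,\mathcal P_E)$ does not depend on $\phi$. For $F\in C_c(\R\times\mathcal M)$,
\begin{equation}\label{int}
\EE\Big[\sum_{\mathcal P_E}F\ \Big|\ L\Big]=\frac1{2\pi}\int_\R d\lambda\ \EE[F(\lambda,S_{E,U})\mid L].
\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $[s,s']\subset[t,t']$ be admissible, and prescribe the phases at $t,t'$ as in the definition. If $t<s$, rotate the phase at $t$ and $V|_{(t,s]}$ by a common angle. This preserves the joint law, rotates the phase of $g(s)$, and leaves $L$, $V|_{(s,t']}$ and $h(s')$ unchanged. The same argument applies on the right. So the prescriptions for different intervals are consistent, and Kolmogorov's theorem gives $g,h$ up to real factors. These factors cancel in \eqref{G}. The Wronskian $[g,h]$ is constant on each component, and it is nonzero almost surely because at least one phase is uniform. In law, changing $\phi$ amounts to a constant rotation of $g,h,V$ on the component containing $1$. This gives the claims about $\phi$.

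\emph{Hilbert--Schmidt norm.} Write $f=Ah+Bg$ with real functions $A,B$. In this basis \eqref{ODE} reads
\begin{equation}\label{AB}
dA=\frac{\lambda\langle g,f\rangle}{2[g,h]}\,d\tau,\qquad dB=-\frac{\lambda\langle h,f\rangle}{2[g,h]}\,d\tau ,
\end{equation}
by \eqref{Wr}. For admissible $I=[s,s']$, the equation $f=\lambda\G_If$ is \eqref{AB} with $A(s)=B(s')=0$. So its solutions give exactly $\mathcal P_I$. The kernel of $\G$ is symmetric. Hence $\|\G_{C_k}\|_{HS}^2=\sum\lambda^{-2}$, summed over a point process of intensity at most $1/2\pi$ by Lemma \ref{intensity}. Treating the points in $[-\delta,\delta]$ separately, we get
$$\PP(\|\G_{C_k}\|^2_{HS}>M)\le\frac\delta\pi+\frac1{\pi\delta M}$$
for all $k$. By monotone convergence, $\|\G\|_{HS}<\infty$ almost surely, and $\G_{C_k}\to\G$ in this norm.

\emph{Simplicity on one component.} Let $J$ be a component of positive $d\tau$-measure. Since $\G$ is Hilbert--Schmidt, $g$ is square integrable near the left end of $J$, and $h$ near the right end. So an eigenfunction $f=\lambda\G f$ on $J$ satisfies \eqref{AB}. Choose $t\in J$ with $|\lambda|\,\|\G_{J\cap[0,t]}\|<1$. If $B(t)=0$, then $f=\lambda\G_{J\cap[0,t]}f$ on $J\cap[0,t]$, so $f$ vanishes there. Then $A(t)=B(t)=0$, and \eqref{AB} forces $f=0$ on $J$. Thus $f\mapsto B(t)$ is injective on the eigenspace, which has dimension one.

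\emph{Intensity.} Norm convergence and simplicity show that, as $I\uparrow J$, the process $\mathcal P_I$ converges almost surely to the eigenpairs of $\G_J$. By the min-max principle, the number of points of $\mathcal P_I$ with $|\lambda|\le M$ increases with $I$, and its mean is at most $M/\pi$. So Lemma \ref{intensity} passes to the limit by dominated convergence. The spectra of different components are independent and have nonatomic intensities, so they are almost surely disjoint. This proves simplicity for $\G$, and summing over $J$ gives \eqref{int}.
\end{proof}

\section{Process level convergence}\label{s4}

We prove Theorem \ref{process} together with the following version for several energies.

\begin{proposition}\label{joint}
Assume {\rm(C1)--(C3)}. Every subsequence has a further subsequence with the following property, for all $p$ and almost all $\mathbf E$. Along any of its subsequences on which each $z_j^{2n+2}$ converges, the processes $\mathcal P_{n,E_j}$ converge jointly in law to the limits in Theorem \ref{process}. These limits share $L$ and are conditionally independent given $L$.
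\end{proposition}

Define $\iota_n:L^2([0,1];\C)\to\R^n$ by
$$(\iota_nf)_\ell=\sqrt{2n}\,\Im\Big(\bar z^\ell\int_{(\ell-1)/n}^{\ell/n}f\,dx\Big).$$
Then $\|\iota_n\|\le\sqrt2$, and for $\varphi\in C[0,1]$ and $f,f'\in L^2$,
\begin{equation}\label{iota}
\sum_\ell\varphi(\ell/n)\,(\iota_nf)_\ell(\iota_nf')_\ell\to\int\varphi\,\langle f,f'\rangle\,dx .
\end{equation}
For continuous $f,f'$ this follows from $2\Im(\bar z^\ell f)\Im(\bar z^\ell f')=\langle f,f'\rangle-\Re(\bar z^{2\ell}ff')$. The general case follows by density.

\subsection{No singular points}

Let $K=\emptyset$. Use the coupling in the proof of Theorem \ref{transfer}, with $q_0=\tilde q_0=1$. The rescaled eigenvalues are the zeros of the entire function $q_n^\lambda-z^{2n+2}\tilde q_n^\lambda$. This function converges locally uniformly. The real zeros of its limit are the solutions of $\theta^\lambda(1)\in\phi+2\pi\mathbb Z$, and they are simple by \eqref{der}. By Hurwitz's theorem the eigenvalues converge.

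Suppose that the eigenvalues $\lambda_n$ tend to $\lambda$. The step functions $q^{\lambda_n}_{\lceil nx\rceil}$ converge in $L^2$ to $q^\lambda$. By \eqref{psi}, their images under $\iota_n$ are eigenvectors. So \eqref{iota} gives the convergence of the eigenvector measures. This proves Theorem \ref{process}(1). The argument applies jointly to a generic $\mathbf E$, so Lemma \ref{generic} gives Proposition \ref{joint} for $K=\emptyset$.

\subsection{Blocks of large disorder}

\begin{lemma}\label{barrier}
Let $\Gamma_{E_j}=\T$ for all $j$. Let $Y_j$ be the transfer matrix at $\lambda=0$ and energy $E_j$, driven by $(L,V_j)$, across an interval $I$ with $N\le\mathfrak m(I\times\R)<\infty$. For all unit vectors $e_j$ and all $m\in\mathbb Z^p\setminus\{0\}$,
$$\EE|Y_je_j|^{-1}\le e^{-cN},\qquad \Big|\EE\exp\Big(i\sum_jm_j\theta(Y_je_j)\Big)\Big|\le e^{-c_mN}.$$
Here $c>0$ is absolute and $c_m>0$ depends only on $m$. The same bounds hold for the matrices $Y_j^{-1}$.
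\end{lemma}

\begin{proof}
For $y\in\R$ and integers $k\ne0$ put
$$\varphi_0(y)=\int_\T|1-iy(1-u)|^{-1}du,\qquad \varphi_k(y)=\int_\T e^{2ik\arg(1-iy(1-u))}du .$$
These functions are continuous. We have $\int|1-iy(1-u)|^{-2}du=1$, and for $y\ne0$ neither integrand is constant. So $|\varphi_k(y)|<1$ for all $k\in\mathbb Z$ and $y\ne0$, by Cauchy--Schwarz. As $y\to0$,
$$\varphi_0(y)=1-y^2/4+o(y^2),\qquad |\varphi_k(y)|=1-k^2y^2+o(y^2)\quad(k\ne0).$$
As $|y|\to\infty$, the integrands are bounded in $L^2$ and tend almost everywhere to $0$ and $u^k$ respectively, so $\varphi_k(y)\to0$. Since $\rho\ge1$, we conclude that
$$1-|\varphi_k(\rho x/2)|\ge c_k'\chi(x)^2\qquad(k\in\mathbb Z)$$
with $c_k'>0$.

By Lemma \ref{radial}(1), the exponential formula for Poisson processes and Fatou's lemma,
$$\EE|Y_je_j|^{-1}\le\exp\Big(-\frac{\rho_j^2}{16}\Sigma(I)-\int_{I\times\R}\big(1-\varphi_0(\rho_jx/2)\big)d\nu\Big)\le e^{-cN}.$$
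By \eqref{Dol} and \eqref{iso}, $\sum_j m_j\theta(Y_je_j)$ agrees modulo $2\pi$ with an infinitely divisible variable. Its Gaussian part has variance at least $\Sigma(I)/2$. A jump $x$ of $L$ contributes $\sum_j2m_j\arg(1-\frac{i\rho_jx}2(1-u^{(j)}))$, with independent uniform $u^{(j)}$. Choose $j$ with $m_j\ne0$. The modulus in the statement is then at most
$$\exp\Big(-\frac14\Sigma(I)-\int_{I\times\R}\big(1-|\varphi_{m_j}(\rho_jx/2)|\big)d\nu\Big)\le e^{-c_mN}.$$

Finally, write $Y_jq=A_jq+B_j\bar q$, so that $Y_j^{-1}q=\bar A_jq-B_j\bar q$. Rotating $V_j$ by a constant fixes $A_j$ and rotates $B_j$. Hence $(Y_j^{-1}e_j/e_j)_j\overset d=(\overline{Y_j1})_j$, and the bounds for the inverses follow.
\end{proof}

\subsection{Singular points}

\begin{proof}[Proof of Theorem \ref{process}(2) and Proposition \ref{joint} for $K\ne\emptyset$]
We discard the countably many $E$ that are eigenvalues of some $H_n$ with positive probability. Let $g_\ell,h_\ell$ be the $q$-coordinates of real solutions at $\lambda=0$ satisfying the left and the right Dirichlet condition, respectively. The Wronskian of these solutions is $\rho[g,h]$. By \eqref{psi}, the matrix $\mathsf R_n=(\rho n(H_n-E))^{-1}$ has entries
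$$\mathsf R_n(\ell,\ell')=\frac{\Im(\bar z^\ell g_\ell)\,\Im(\bar z^{\ell'}h_{\ell'})}{n[g,h]},\qquad \ell\le\ell' .$$
Thus $\mathsf R_n=\iota_n\G_n\iota_n^*$, where $\G_n$ is given by \eqref{G} with $J=[0,1]$, Lebesgue measure, and the step functions $g_{\lceil nx\rceil},h_{\lceil nx\rceil}$. Let $\G_{n,k}$ be its compression to the cells of the sites in $C_k^{(n)}$, and let $P_k$ be the coordinate projection onto these sites. Then
\begin{equation}\label{compress}
P_k\mathsf R_nP_k=\iota_n\G_{n,k}\iota_n^* .
\end{equation}

\emph{Step 1: buffers.} Take an interval $I$ of some $C_k$, an endpoint of $I$ other than $0$ or $1$, and an integer $N\ge1$. The \emph{$N$-buffer} at this endpoint is the shortest block adjacent to $I^{(n)}$ on that side with disorder at least $N$. By (C1) it exists for large $n$. Its disorder is at most $N+1$, so (C2) applies to it. For fixed $k,N$ and large $n$, the buffers are disjoint from each other and from $C_k^{(n)}$, because the disorder between consecutive intervals tends to infinity.

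Give each buffer its own clock, with increments proportional to $d_\ell+|a_\ell|+1/n$. As in Proposition \ref{clock}, it satisfies (C3) along a subsequence. Lemmas \ref{generic} and \ref{noise} and the stability theorem apply to it without change. There are countably many sequences of buffers. So we may pass to one subsequence along which, for almost every $\mathbf E$, the following hold: $\mathbf E$ is generic, and the transfer matrices of each $N$-buffer at $\lambda=0$ converge in law to matrices as in Lemma \ref{barrier}. In Steps 2 and 3 we fix $k$ and such an $\mathbf E$, and we assume that $z_j^{2n+2}\to e^{i\phi_j}$.

\emph{Step 2: boundary phases.} Let $Y$ be the transfer matrix of the $N$-buffer to the left of $I$, at one of the energies. The solution $g$ enters this buffer in a direction $e$ that is independent of $Y$. Since $\det Y=1$,
$$|\sin\angle(Ye,Y1)|\le|Ye|^{-1}|Y1|^{-1}.$$
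Let $n\to\infty$ and then $N\to\infty$. By Lemma \ref{barrier} and compactness of the circle, the right side tends to $0$ in probability. So the phase of $g$ at the entrance of $I^{(n)}$ may be replaced by $\theta(Y1)$. Likewise, the phase of $h$ at the exit may be replaced by $\theta(Y^{-1}1)$, with $Y$ now belonging to the right buffer.

Replacements that come from different buffers are independent of each other and of the potential on $C_k^{(n)}$. The $p$ replacements from one buffer become uniform on $\T^p$, by Lemma \ref{barrier}. Hence the boundary phases and the transfer matrices on $C_k$ converge jointly, and the limit law is the one prescribed in the definition of $g,h$.

On $I\times I$ the kernel of $\G_{n,k}$ is determined by these data, and the limiting Wronskian is nonzero. In a Skorokhod coupling this kernel therefore converges boundedly and almost everywhere to that of $\G_I$.

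\emph{Step 3: different components decouple.} Let $I<I'$ be intervals of $C_k$. Normalize $g,h$ to have modulus one at the entrance of $I'^{(n)}$. By Step 2, $1/|[g,h]|$ and $\max_{I'^{(n)}}|h_\ell|$ are tight. So is $\max_{I^{(n)}}|g_\ell|/|g_{\ell_0}|$, where $\ell_0$ is the last site of $I^{(n)}$. We claim that $|g_{\ell_0}|\to0$ in probability.

Let $e=g_{\ell_0}/|g_{\ell_0}|$. Let $Y$ be the transfer matrix of the $N$-buffer to the right of $I$, and let $Y'$ be the one from the end of this buffer to $I'^{(n)}$. If $e'$ is a most expanded direction of $Y'$, then
$$|g_{\ell_0}|^{-1}=|Y'Ye|\ge|Ye|\,|\cos\angle(Ye,e')| ,$$
because $\|Y'\|\ge1$. The variables $e,Y,e'$ are independent. By both bounds of Lemma \ref{barrier}, the right side tends to infinity in probability as $n\to\infty$ and then $N\to\infty$. This proves the claim. So the kernel of $\G_{n,k}$ on $I\times I'$ tends to $0$ uniformly, in probability.

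Together with Step 2, this shows that $\G_{n,k}\Rightarrow\G_{C_k}$ in Hilbert--Schmidt norm, jointly at the $p$ energies, with limits that are conditionally independent given $L$.

\emph{Step 4: the sites near $K$.} Put $\delta_{n,k}=\operatorname{tr}(\Id-P_k)/n$. Since $K$ is null, $\lim_k\lim_n\delta_{n,k}=0$. For every realization of the potential,
$$\|\mathsf R_n-P_k\mathsf R_nP_k\|_{HS}^2\le2\sum_\mu\frac{\|(\Id-P_k)\psi^\mu\|^2}{n^2(\mu-E)^2}.$$
The energies within $\varepsilon/n$ of the spectrum have measure at most $2\varepsilon$. Over the remaining energies, the right side has integral at most $4\delta_{n,k}/\varepsilon$. Therefore
\begin{equation}\label{tail}
\operatorname{Leb}\{E:\|\mathsf R_n-P_k\mathsf R_nP_k\|_{HS}>\varepsilon\}\le2\varepsilon+4\delta_{n,k}/\varepsilon^3 .
\end{equation}

Let $\Delta_{n,k}(\mathbf E)$ be the Prokhorov distance between the joint laws of $\G_{n,k}$ and of $\G_{C_k}$ at the $p$ energies, where now $e^{i\phi_j}=z_j^{2n+2}$. By Step 3 and continuity in the $\phi_j$, we have $\Delta_{n,k}\to0$ almost everywhere. Choose $k_n\to\infty$ so slowly that $\delta_{n,k_n}\to0$ and that $\Delta_{n,k_n}\to0$ in measure for every $p$. By \eqref{tail} and Fubini's theorem, there is a further subsequence along which, for almost every $\mathbf E$, we have $\Delta_{n,k_n}\to0$ and $\|\mathsf R_n-P_{k_n}\mathsf R_nP_{k_n}\|_{HS}\to0$ in probability at each energy. This is the subsequence in Proposition \ref{joint}.

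Recall \eqref{compress} and the convergence $\G_{C_k}\to\G$. Whenever the $z_j^{2n+2}$ converge, we obtain a coupling in which, at all $p$ energies,
\begin{equation}\label{opconv}
\|\mathsf R_n-\iota_n\G\iota_n^*\|_{HS}\to0\quad\text{in probability}.
\end{equation}

\emph{Step 5: eigenpairs.} Let $\G'$ be a finite-rank spectral truncation of $\G$, with unit eigenfunctions $f_1,\dots,f_M$. By \eqref{iota}, the vectors $\iota_nf_j$ are asymptotically orthonormal. Orthonormalize them and use \eqref{opconv}. Then $\mathsf R_n$ is within $2\|\G-\G'\|+o(1)$, in operator norm, of a symmetric matrix that has the same nonzero eigenvalues as $\G'$, with eigenvectors $\iota_nf_j+o(1)$.

The nonzero eigenvalues of $\G$ are simple, and $\|\G-\G'\|$ is arbitrarily small. By Weyl's inequality, the eigenvalues of $\mathsf R_n$ away from $0$ converge to those of $\G$. By continuity of spectral projections, the corresponding unit eigenvectors are $\pm\iota_nf_j+o(1)$. By \eqref{iota}, their measures converge to $|f_j|^2d\tau$. This proves Proposition \ref{joint}. Since the law of $\mathcal P_E$ does not depend on $\phi$, Theorem \ref{process}(2) follows.
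\end{proof}

\section{Shape of eigenfunctions}\label{s5}

\begin{proof}[Proof of Theorem \ref{shape}]
Take $\Psi_0\in C_c(\R)$ with $\Psi_0\ge0$ and $\int\Psi_0=1$. Put $\Psi(\lambda)=\frac1{2\pi}\int_0^{2\pi}\Psi_0(\lambda+c)\,dc$. Let $\Gamma_E=\T$, and let $\mathcal P$ be either limit in Theorem \ref{process}. We claim that for continuous $F\ge0$ on $\mathcal M$,
\begin{equation}\label{mean}
\EE\Big[\sum_{(\lambda,\pi)\in\mathcal P}\Psi(\lambda)F(\pi)\ \Big|\ L\Big]=\frac1{2\pi}\EE[F(S_{E,U})\mid\Pi].
\end{equation}
For $K\ne\emptyset$ this is \eqref{int}, since $\xi$ depends on $L$ only through $\Pi$.

For $K=\emptyset$, note that $e^{ic\tau/2}q^\lambda$ solves \eqref{qSDE} with parameter $\lambda+c$ and noise $\int e^{ic\tau}dV$. By \eqref{iso}, given $L$, the translate of $\mathcal P_E^\phi$ by $c$ has the law of $\mathcal P_E^{\phi+c}$. So we may replace $\Psi$ by $\Psi_0$ and $\phi$ by a uniform phase. Lemma \ref{intensity} then gives \eqref{mean}, for every $\phi$.

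It suffices to prove the convergence along a subsequence as in Proposition \ref{joint}. Let $F_1,\dots,F_p\ge0$ belong to $C_c((-2,2)\times\mathcal M)$, and set
$$W_{n,j}(E)=\sum_\mu\Psi\big(\rho(E)n(\mu-E)\big)F_j(E,\pi^\mu).$$
By uniform continuity of $F_j$, and of $\rho$ on compact subsets of $(-2,2)$,
$$\int W_{n,j}(E)\rho(E)\,dE=\mathcal Q_n(F_j)+o(1),$$
with a deterministic bound on the error. Apply Fatou's lemma, first in $\mathbf E$ and then to the convergence in law in Proposition \ref{joint}. Conditional independence and \eqref{mean} give
\begin{align*}
\liminf_n\EE\prod_j\mathcal Q_n(F_j)&\ge\int\liminf_n\EE\Big[\prod_jW_{n,j}(E_j)\Big]\prod_j\rho(E_j)\,d\mathbf E\\
&\ge\EE\prod_j\mathcal Q(F_j).
\end{align*}

Regard $\EE\mathcal Q_n^{\otimes p}$ as a probability measure on the compact space $([-\infty,\infty]\times\mathcal M)^p$. By the last inequality and partitions of unity, each of its limit points dominates $\EE\mathcal Q^{\otimes p}$. Both have mass one, so they are equal. Thus all joint moments of the bounded variables $\mathcal Q_n(F)$ converge, and $\mathcal Q_n\Rightarrow\mathcal Q$.

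If $\nu=0$, then $\Pi$ is empty and $\mathcal Q$ is deterministic. Now let $\nu\ne0$ and $\tau(t)=t$. By \eqref{xi}, the times $s_j$ are almost surely exactly those $t\in\Omega$ at which the density of a sample from $\mathcal Q$ jumps with positive probability. If $\mathcal Q$ were deterministic, then $\{s_j\}$ would be a fixed nonempty set. This is impossible, since $\nu$ charges no single time.
\end{proof}

\section{Properties of the point process}\label{s6}

We prove Proposition \ref{repulsion}. Here $\tau(t)=t$ and
$$\nu=\tfrac\alpha2\sigma^\alpha(1-t)^{\alpha\eta-1}|x|^{-1-\alpha}\,dt\,dx .$$
Let $\vartheta(t)=\frac12(\theta^\varepsilon(t)-\theta^0(t))$, with $\theta^\lambda$ chosen continuous in $\lambda$. This is the total angle from $q^0(t)$ to $q^\varepsilon(t)$. Averaging over $\phi$ gives
\begin{equation}\label{two}
\PP(N_\varepsilon\ge2)=\EE\min\big(1,(\vartheta(1)/\pi-1)_+\big).
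\end{equation}
Write $X_t=X^0(t)$, acting on $\C$. Let $b(t)$ be the continuous argument of $X_t^{-1}q^\varepsilon(t)$, with $b(0)=0$. By \eqref{ODE},
\begin{equation}\label{b}
b'(t)=\frac\varepsilon2|X_te^{ib(t)}|^2,\qquad \vartheta(t)=F_t(b(t)),\quad\text{where } F_t(b)=\int_0^b|X_te^{ia}|^{-2}da .
\end{equation}
The increasing function $F_t$ describes the action of $X_t$ on angles, and $F_t(\pi)=\pi$.

\begin{proof}[Proof of the upper bound]
Let $T_0$ be the time at which $b$ reaches $\pi$. At that time $q^0$ and $q^\varepsilon$ are parallel. The strong Markov property, \eqref{der} and Lemma \ref{radial} give
\begin{equation}\label{over}
\EE(\vartheta(1)-\pi)_+\le\tfrac\varepsilon2\,\PP(T_0\le1).
\end{equation}

Put $\gamma=\beta/2$ and $M_t(a)=|X_te^{ia}|^{-2-2\gamma}$. By Lemma \ref{radial},
$$\kappa(t):=\EE M_t(a)=\EE e^{\gamma\xi(0,t)}.$$
This is finite, because $\xi(0,t)$ is infinitely divisible and $\int_{|x|>1}|x|^{2\gamma}d\nu<\infty$ \cite[Theorem 25.17]{Sato}. The function $\kappa$ is continuous and positive. By Lemma \ref{radial}(1), $M_t(a)/\kappa(t)$ is a martingale.

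For $a,b\in(0,\pi)$ define
$$\Phi(a,b)=1_{a<b}\Big(\frac{\sin a\,\sin(b-a)}{\sin b}\Big)^\gamma,\qquad w(b)=\int_0^\pi\Phi(a,b)\,da .$$
The function $\Phi$ is increasing and locally absolutely continuous in $b$. Also
$$w'(b)=\gamma(\sin b)^{-1-\gamma}\int_0^b(\sin a)^{1+\gamma}(\sin(b-a))^{\gamma-1}da .$$
Thus $w(b)\asymp b^{1+\gamma}(\pi-b)^{-\gamma}$ and $w'(b)\asymp b^\gamma(\pi-b)^{-1-\gamma}$, which gives
\begin{equation}\label{w}
\varepsilon w'(b)\le C(w(b)+\varepsilon^{1+\gamma}),\qquad 0<b\le\pi-\varepsilon .
\end{equation}
Since $\det X_t=1$, we have $\sin(F_t(b)-F_t(a))=\sin(b-a)/(|X_te^{ia}||X_te^{ib}|)$. A change of variables therefore yields
\begin{equation}\label{key}
w(F_t(b))=\int_0^\pi\Phi(a,b)M_t(a)\,da .
\end{equation}

Let $T_1$ be the first time at which $\vartheta\ge\pi-\varepsilon$. If $T_0\le1$, then $T_1<T_0$, because $\vartheta(T_0-)=\pi$. Recall that $\EE[\tilde M_SA_S]=\EE\int_0^S\tilde M\,dA$ for a nonnegative martingale $\tilde M$, a bounded stopping time $S$, and a continuous adapted increasing process $A$ with $A_0=0$. Apply this to $\tilde M_t=M_t(a)/\kappa(t)$ and $A_t=\Phi(a,b(t\wedge T_1))$, and integrate over $a$. By \eqref{key}, its derivative in $b$, and the identity $F_t'(b(t))\,b'(t)=\varepsilon/2$ from \eqref{b},
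$$H(t):=\EE\frac{w(\vartheta(t\wedge T_1))}{\kappa(t\wedge T_1)}=\frac\varepsilon2\,\EE\int_0^{t\wedge T_1}\frac{w'(\vartheta(s))}{\kappa(s)}\,ds .$$
The right side is finite, and by \eqref{w} it is at most $C\int_0^t(H(s)+\varepsilon^{1+\gamma})\,ds$. Gronwall's inequality gives $H(1)\le C\varepsilon^{1+\gamma}$.

On $\{T_1\le1\}$ we have $w(\vartheta(T_1))\ge c\varepsilon^{-\gamma}$. So $\PP(T_0\le1)\le\PP(T_1\le1)\le C\varepsilon^{1+\beta}$. Now \eqref{two} and \eqref{over} give the upper bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
We show that one impurity of size about $1/\varepsilon$ suffices. Let $M\ge1$ be a constant to be chosen. Call a point of $\Pi$ \emph{large} if it lies in $[\frac13,\frac23]\times\{|x|>M/\varepsilon\}$. With probability at least $c(\varepsilon/M)^\alpha$ there is exactly one large point $(s_0,x)$. Let $u$ be its mark.

The flow with the large jumps deleted is independent of the large points and their marks. It agrees with $X$ with probability tending to one. So there is a constant $A$, independent of $M$ and of small $\varepsilon$, such that with probability at least $\frac12$ all its transfer matrices between two times have norm at most $A$, for all $\lambda\in[0,1]$. We work on these two events. By \eqref{der}, there is $c_1=c_1(A)>0$ with
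$$c_1\varepsilon\le\vartheta(s_0-)\le\varepsilon/c_1 .$$

The jump at $s_0$ is the map $q\mapsto q-\frac{i\rho x}2(q-u\bar q)$. It is a shear: it fixes the line $\sqrt u\,\R$, preserves each side of this line, and adds $\rho x$ to the cotangent of the angle measured from it. With conditional probability at least $c_1\varepsilon/(3\pi)$, the line passes through the middle third of the angle from $q^0(s_0-)$ to $q^\varepsilon(s_0-)$. The two vectors then lie on opposite sides of the line, with cotangents of modulus at most $3/(c_1\varepsilon)$. If $M\ge6/c_1$, their cotangents after the jump have the same sign and modulus at least $M/(2\varepsilon)$. Hence
$$\vartheta(s_0)\ge\pi-2\varepsilon/M .$$

Running both vectors to time $1$ with $\lambda=0$ multiplies this deficit by at most $A^2$. By \eqref{der}, raising $\lambda$ to $\varepsilon$ on $(s_0,1]$ for the second vector adds at least $c_2\varepsilon$ to the angle, where $c_2=c_2(A)>0$. If also $M\ge4A^2/c_2$, we get $\vartheta(1)\ge\pi+c_2\varepsilon/2$. This holds with probability at least $c\varepsilon^{1+\alpha}$, and \eqref{two} gives the lower bound.
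\end{proof}

\end{document}
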